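\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Gap Between Decentralized and Centralized Coded Caching Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coded caching lowers the load on a shared link, with or without coordination among the caches. Yan, Tang and Chen compared the decentralized and centralized schemes of Maddah-Ali and Niesen for $K\ge2$ users, $N$ files and cache size $0<M<N$, with the centralized rate interpolated linearly between consecutive multiples of $N/K$. They showed that the ratio of the two worst-case rates lies between $1$ and $1.5$, and that it tends to $1$ as $K\to\infty$ with $N$ and $M$ fixed. We give a short proof of their whole theorem. It uses only Jensen's and Bernoulli's inequalities and needs no numerical evaluation. The upper bound reduces to one estimate at integer points and two cases, and the convergence comes with the explicit bound $1+2N/(KM)$.
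\end{abstract}

\section{Introduction}\label{sec_intro}

Storing content near the users during quiet hours relieves a network during busy hours. A caching system first fills the users' memories in a \emph{placement phase}, before the requests are known. It then serves the requests in a \emph{delivery phase}. Maddah-Ali and Niesen showed that a suitable placement lets one coded transmission serve several users who want different files. Their \emph{centralized} scheme \cite{MN1} designs all caches jointly, while their \emph{decentralized} scheme \cite{MN2} fills the caches independently at random.

It is natural to ask how much rate is lost without coordination. In \cite{MN2}, the ratio of the decentralized rate to the centralized rate was bounded by $12$, and a numerical bound of $1.6$ was reported. Yan, Tang and Chen \cite{YTC} interpolated the centralized rate between consecutive corner points and obtained the sharp bounds $1$ and $1.5$ for $K\ge2$ users. They also proved that the ratio tends to $1$ as $K$ grows, with the library and cache sizes fixed. Their argument distinguishes three regimes of the centralized rate, treats two users separately, and divides one regime into five further subcases. It also relies on a lemma proved by derivative computations and numerical evaluations. We know of no other complete proof.

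In this paper, we prove the same theorem by a short argument. Two of its ingredients come from earlier work. The first is the observation in \cite[Sec.~IV-C]{MN2} that the decentralized rate can be written as an average of centralized rates. Together with Jensen's inequality it gives the lower bound, and we claim no novelty for that step. For $N\ge K$, the lower bound is also a consequence of the optimality of the centralized scheme under uncoded placement \cite{WTP,YMA}. The second ingredient is that a convex function can be compared with a piecewise linear one at the corner points alone. This device was used for gaps to converse bounds in \cite[Sec.~V]{WLG} and \cite[Sec.~V]{WBW}.

The corner-point device does not apply directly here. The decentralized rate is a minimum of two convex functions and need not be convex. What we add is the following observation: on each segment of the centralized curve, \emph{one and the same} of these two functions is at most $1.5$ times the centralized rate at both endpoints. This removes the subcases of \cite{YTC}.

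Section \ref{sec_model} recalls the model and the two rates. Section \ref{sec_results} states the theorem, Section \ref{sec_proof} proves it, and Section \ref{sec_conclusion} concludes.

\section{Network Model and Coded Caching Schemes}\label{sec_model}

This section fixes the setting. Only the formulas \eqref{eq_corner}--\eqref{eq_RD} are used afterwards.

\subsection{Network Model}

A server holds $N\ge1$ files of $F$ bits each and broadcasts over a noiseless link to $K\ge2$ users. Every user can store $MF$ bits, where $0<M\le N$. After the caches have been filled, each user asks for one file. The server sends a message from which every user, with the help of its own cache, recovers the file it asked for. The \emph{rate} of a scheme is the length of this message divided by $F$, maximized over the requests.

\subsection{The Two Schemes and Their Rates}

For $M=tN/K$ with $t$ an integer, the centralized scheme stores one piece of each file at every set of $t$ users. The server then either sends one XOR for every set of $t+1$ users or sends the uncached parts of the files directly. Other cache sizes are handled by memory sharing.

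\begin{theorem}[Centralized Coded Caching \cite{MN1}]
For $t\in\{0,1,\ldots,K\}$ and cache size $tN/K$, the rate
\begin{equation}\label{eq_corner}
c(t)=(K-t)\min\left\{\frac1{t+1},\frac NK\right\}
\end{equation}
is achievable. For $M\in(0,N]$, put $s=\lceil KM/N\rceil$ and $\theta=s-KM/N$. Then the rate
\begin{equation}\label{eq_RC}
R_C(M)=\theta\,c(s-1)+(1-\theta)\,c(s)
\end{equation}
is achievable.
\end{theorem}

In the decentralized scheme, each user stores a random fraction $M/N$ of every file. The server uses the cheaper of two delivery procedures.

\begin{theorem}[Decentralized Coded Caching \cite{MN2}]
For $M\in(0,N]$ and large $F$, the decentralized scheme achieves rates arbitrarily close to
\begin{equation}\label{eq_RD}
R_D(M)=(N-M)\min\left\{\frac{1-(1-M/N)^K}{M},\,1\right\}.
\end{equation}
\end{theorem}

\section{Main Results}\label{sec_results}

The following is Theorem 3 of \cite{YTC}, with an explicit estimate added to its limit statement.

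\begin{theorem}\label{thm_main}
Let $N\ge1$ and $K\ge2$ be integers, let $M\in(0,N]$, and let $R_C$ and $R_D$ be given by \eqref{eq_RC} and \eqref{eq_RD}. Then
\begin{equation}\label{eq_bounds}
R_C(M)\le R_D(M)\le\tfrac32R_C(M).
\end{equation}
Moreover,
\begin{equation}\label{eq_speed}
R_D(M)\le\left(1+\frac{2N}{KM}\right)R_C(M).
\end{equation}
Hence, for fixed $N$ and $M\in(0,N)$,
\begin{equation}\label{eq_limit}
\lim_{K\to\infty}\frac{R_D(M)}{R_C(M)}=1.
\end{equation}
\end{theorem}

Both rates are positive for $M<N$, so \eqref{eq_bounds} says that their ratio lies in $[1,1.5]$. At $M=N$ both rates vanish and the ratio is undefined.

As noted in \cite{YTC}, both constants in \eqref{eq_bounds} are attained.
\begin{itemize}
\item If $s+1\le K/N$, then $R_C(M)=N-M\ge R_D(M)$, so the lower bound holds with equality.
\item If $K=2$, $N\ge2$ and $M=N/2$, then $R_C(M)=1/2$ and $R_D(M)=3/4$.
\end{itemize}

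\begin{remark}
Formula \eqref{eq_RC} is the one stated and used throughout \cite{YTC}, where it is called the lower convex envelope of the corner points. It equals that envelope when $N\ge K$, but may exceed it when $N<K$. The theorem has to be read with \eqref{eq_RC}, because \eqref{eq_limit} fails for the true envelope. Indeed, let $N=2$ and let $3$ divide $K$. Mixing the cache sizes $0$ and $4/3$ with weights $1/4$ and $3/4$ gives, at $M=1$, a rate below $\frac14\cdot2+\frac34\cdot\frac12=\frac78$. On the other hand, $R_D(1)=1-2^{-K}\to1$.
\end{remark}

\section{Proof of Theorem \ref{thm_main}}\label{sec_proof}

\subsection{Preliminaries}

Put $x=KM/N\in(0,K]$, so that $s=\lceil x\rceil$ and $x=\theta(s-1)+(1-\theta)s$. For a function $f$ defined at $0,1,\ldots,K$, let $\widetilde f$ be its piecewise linear interpolant on $[0,K]$. Thus
\[
\widetilde f(x)=\theta f(s-1)+(1-\theta)f(s).
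\]
For $y\in[0,K]$, define
\begin{gather*}
r_C(y)=\frac{K-y}{y+1},\qquad r_U(y)=(K-y)\frac NK,\\
r_D(y)=\sum_{i=1}^K\left(1-\frac yK\right)^i.
\end{gather*}
Summing the geometric series gives, for $y>0$,
\begin{equation}\label{eq_geo}
r_D(y)=\frac{K-y}{y}\left(1-\Big(1-\frac yK\Big)^K\right)\le\frac{K-y}{y}.
\end{equation}
In this notation, $c(t)=\min\{r_C(t),r_U(t)\}$ and
\[
R_C(M)=\widetilde c(x),\qquad R_D(M)=\min\{r_D(x),r_U(x)\}.
\]
Since $r_U$ is affine, $\widetilde r_U=r_U$. The facts that we need about $r_D$ are collected in one lemma.

\begin{lemma}\label{lem}
Let $K\ge2$. For $x\in(0,K]$,
\begin{equation}\label{eq_sandwich}
\widetilde r_C(x)\le r_D(x)\le\widetilde r_D(x).
\end{equation}
For $t\in\{0,1,\ldots,K\}$,
\begin{equation}\label{eq_key}
r_D(t)\le\frac32(K-t)\min\left\{\frac1{t+1},\frac{3}{2(t+2)}\right\}.
\end{equation}
\end{lemma}

The lemma is proved in the Appendix.

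\subsection{Proof of the Lower Bound}

We have $c\le r_C$ and $c\le r_U$ at the integers. Interpolating and using \eqref{eq_sandwich}, we get
\begin{align*}
R_C(M)&\le\min\{\widetilde r_C(x),r_U(x)\}\\
&\le\min\{r_D(x),r_U(x)\}=R_D(M).
\end{align*}

\subsection{Proof of the Upper Bound}

Let $t$ be either of the endpoints $s-1$ and $s$, so that $t+1\le s+1\le t+2$.

\subsubsection*{Case $\frac NK\le\frac{3}{2(s+1)}$}
Here $\frac NK\le\frac{3}{2(t+1)}$, so $r_U(t)\le\frac32r_C(t)$. Hence $r_U(t)\le\frac32c(t)$ at both endpoints, and
\[
R_D(M)\le r_U(x)=\widetilde r_U(x)\le\tfrac32\,\widetilde c(x)=\tfrac32R_C(M).
\]

\subsubsection*{Case $\frac NK>\frac{3}{2(s+1)}$}
Here $\frac{3}{2(t+2)}<\frac NK$. Comparing \eqref{eq_key} with \eqref{eq_corner} gives $r_D(t)\le\frac32c(t)$ at both endpoints. By \eqref{eq_sandwich},
\[
R_D(M)\le r_D(x)\le\widetilde r_D(x)\le\tfrac32\,\widetilde c(x)=\tfrac32R_C(M).
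\]

This completes the proof of \eqref{eq_bounds}.

\subsection{Proof of the Limit}

Let $\mu=\min\{1/(s+1),N/K\}$. At both endpoints $c(t)\ge(K-t)\mu$, so $R_C(M)\ge(K-x)\mu$. By \eqref{eq_geo} and $s+1\ge x$,
\begin{align*}
R_D(M)&\le(K-x)\min\left\{\frac1x,\frac NK\right\}\\
&\le\frac{s+1}{x}(K-x)\mu\le\left(1+\frac2x\right)R_C(M),
\end{align*}
where the last step uses $s\le x+1$. This is \eqref{eq_speed}. Together with the lower bound, it yields \eqref{eq_limit}.\hfill$\square$

\section{Conclusions}\label{sec_conclusion}

We gave a short proof of the theorem of Yan, Tang and Chen on the rates \eqref{eq_RC} and \eqref{eq_RD} for $K\ge2$ users. The lower bound is an instance of Jensen's inequality. The upper bound follows by choosing one convex branch of the decentralized rate on each segment and checking the two endpoints. For $0<M<N$, the ratio also exceeds $1$ by at most $2N/(KM)$, so it is close to $1$ whenever the total cache size is large compared with the library.

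\appendix[Proof of Lemma \ref{lem}]

\subsubsection*{Proof of \eqref{eq_sandwich}}
Each term $(1-y/K)^i$ is convex on $[0,K]$. So $r_D$ is convex, which gives the second inequality.

For the first, let $q=x/K$ and let $B$ be binomial with parameters $K$ and $q$, so that $\mathbb E B=x$. Since $\binom Kt\frac{K-t}{t+1}=\binom K{t+1}$,
\begin{align*}
\mathbb E\,r_C(B)&=\sum_{t=0}^{K-1}\binom K{t+1}q^t(1-q)^{K-t}\\
&=\frac{1-q}{q}\left(1-(1-q)^K\right)=r_D(x).
\end{align*}
The function $r_C(y)=\frac{K+1}{y+1}-1$ is convex, and therefore so is its interpolant $\widetilde r_C$. The two agree at the integers, so Jensen's inequality gives
\[
\widetilde r_C(x)\le\mathbb E\,\widetilde r_C(B)=\mathbb E\,r_C(B)=r_D(x).
\]

\subsubsection*{Proof of \eqref{eq_key}}
\begin{itemize}
\item For $t=0$, we have $r_D(0)=K$, and the right side of \eqref{eq_key} is $\frac98K$.
\item For $t=1$, the right side is $\frac34(K-1)$. As $K/2\ge1$, Bernoulli's inequality gives $(1-1/K)^{K/2}\ge\frac12$. Hence $(1-1/K)^K\ge\frac14$, and \eqref{eq_geo} gives $r_D(1)\le\frac34(K-1)$.
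\item For $t\ge2$, we have $r_D(t)\le(K-t)/t$ by \eqref{eq_geo}. This suffices, because $\frac{t+1}{t}\le\frac32$ and $\frac{t+2}{t}\le2<\frac94$.\hfill$\square$
\end{itemize}

\end{document}
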